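# A Short Finiteness Proof for $L_1$ Estimation with Degeneracy and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Lukas treat a degenerate point of a linearly constrained $L_1$ estimation problem by solving a derived $L_1$ problem, recursively if necessary. We give a short proof that, in exact arithmetic, this recursion is correct and finite. The search for a feasible point is treated as the same problem with its residuals relabelled, so a single induction on the rank of the equality constraints suffices. The proof uses only linear algebra and convexity, and needs no Farkas lemma, perturbation or auxiliary linear programming method. The existence of an optimal base point comes out of the induction. The argument also covers the reduced gradient implementation, provided that any external starting routine is finite and that one shortcut, shown here to be invalid, is omitted.

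*Key words:* $L_1$ estimation, least absolute deviations, linear constraints, degeneracy, derived problem, finite convergence.

*AMS subject classifications:* 65K05, 90C05, 62J05

## 1. Introduction

Consider a linear model with residuals $r_i(x)=a_i^Tx-b_i$, where $x\in\mathbb R^n$. Fitting it by least absolute deviations under linear constraints leads to the problem $P$:

$$\text{minimize}\quad S(x)=\sum_{i\in\mathcal M}|r_i(x)| \tag{1.1A}$$

$$\text{subject to}\quad r_i(x)=0,\ i\in\mathcal E,\qquad r_i(x)\le 0,\ i\in\mathcal I, \tag{1.1B}$$

where $\mathcal M$, $\mathcal E$ and $\mathcal I$ are disjoint finite index sets, any of which may be empty.

The reduced gradient algorithm (RGA, see [3,10]) descends through base points, at which $n$ residuals with independent gradients vanish. It can cycle if further residuals vanish there. For linear programming (LP), the classical remedies are lexicographic perturbation [5], Dantzig's induction [4], Bland's rule [2] and Wolfe's recursive perturbation [13] (see also [6,11]). Fraser and Bennett [7] use virtual perturbations for the unconstrained $L_1$ problem. Recent work [1,8] bounds the number of degenerate pivots when a suitable improving direction is already known. In general, leaving a degenerate vertex is as hard as LP itself [9].

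Shi and Lukas [12] do not perturb. They form a *derived* $L_1$ problem at the degenerate point. Their main result (Theorems 3.1 and 3.2 of [12], with the conclusion drawn in Section 4 there) is that the derived problem either proves optimality or gives a descent direction to a better base point, and that the resulting recursive algorithm is finite. Theirs is the only proof of this result that we know, as the other work above concerns different algorithms. It quotes the multiplier conditions and the existence of an optimal base point, and analyses nondegenerate points separately. It then uses an induction on the rank of the objective gradients, with special arguments at ranks zero and one. A separate LP method is needed to start the derived problems.

Our proof consists of two elementary lemmas and one induction. We allow base points to violate the inequalities, and we define them without reference to $\mathcal M$ or $\mathcal I$. Finding a feasible point is then a problem of the form (1.1) with the *same* base points and equalities. Each recursive call adds one independent equality, so we induct on the rank of the equalities. No terminal case needs separate treatment, and none of the quoted results is needed.

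The derived problem, its starting point and the use of artificial constraints are due to Shi and Lukas. The two lemmas are streamlined forms of their calculations, proved here in full. Induction through a smaller subproblem goes back to [4,13], and minimizing the total constraint violation is a standard LP device [14]. Our contribution is the arrangement that lets one induction do all the remaining work.

Section 2 contains the lemmas. In Section 3 we prove finiteness and deduce the two theorems of [12]. Section 4 checks that the implementation in [12] is covered. Section 5 shows by example that the special arguments at ranks zero and one, which we avoid, fail as stated.

## 2. Base points and the derived problem

**(I) Notation**

A problem may carry finitely many additional residuals, with indices outside $\mathcal M\cup\mathcal E\cup\mathcal I$. These are called *artificial*, and they affect neither the objective nor the feasible region. The active set $\mathcal A(x)=\{i: r_i(x)=0\}$ includes artificial indices. Let

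$$e=e(P)=\operatorname{rank}\{a_i: i\in\mathcal E\}.$$

**Definition 2.1** A *base point* is a point $x$ that satisfies the equality constraints and whose active gradients $\{a_i: i\in\mathcal A(x)\}$ span $\mathbb R^n$. It need not satisfy the inequalities.

A base point is determined by its active set, so there are finitely many. If the equalities are consistent, one is easily found. When the gradients span $\mathbb R^n$, extend a maximal independent set of equality gradients to a basis of gradients, and set those $n$ residuals to zero. Alternatively, and whatever the rank, take any solution $x^0$ of the equalities and append the artificial residuals $x_k-x_k^0$, $k=1,\dots,n$.

Let $x$ be a feasible base point, with active set $\mathcal A$ and cost vector

$$c=\sum_{i\in\mathcal M\setminus\mathcal A}\operatorname{sign}(r_i(x))\,a_i .$$

**Definition 2.2** The *derived problem* $P'$ at $x$ is

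$$\text{minimize}\quad S'(y)=\sum_{i\in\mathcal M\cap\mathcal A}|a_i^Ty|\qquad\text{subject to}\quad -c^Ty=1, \tag{2.1A}$$

$$a_i^Ty=0,\ i\in\mathcal E,\qquad a_i^Ty\le 0,\ i\in\mathcal I\cap\mathcal A. \tag{2.1B}$$

It is again of the form (1.1), with residuals $-c^Ty-1$ and $a_i^Ty$, $i\in\mathcal A$.

**(II) Descent along an edge**

For $y\in\mathbb R^n$, let $\tau=\tau(y)\in(0,\infty]$ be the least $t>0$ for which a residual inactive at $x$ vanishes at $x+ty$. No inactive residual changes sign before then. Hence, for finite $t$ with $0<t\le\tau$, the point $x+ty$ is feasible exactly when $y$ satisfies (2.1B), and

$$S(x+ty)=S(x)+t\,\bigl(c^Ty+S'(y)\bigr). \tag{2.2}$$

**Lemma 2.1** *Let $x$ be a feasible base point of $P$.*

1. *If $x$ is not optimal, then $P'$ has a feasible point $y$ with $S'(y)<1$.*
2. *Conversely, for any such $y$, $\tau$ is finite, $x+\tau y$ is feasible and $S(x+\tau y)<S(x)$.*
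3. *If $y$ is a base point of $P'$ and some residual inactive at $x$ vanishes at $x+ty$, then $x+ty$ is a base point of $P$.*

**Proof.** (1) Let $x+d$ be a better feasible point. By convexity, so is $x+td$ for $0<t\le1$. Thus $d$ satisfies (2.1B), and (2.2) gives $-c^Td>S'(d)\ge0$. Take $y=d/(-c^Td)$.

(2) The slope in (2.2) is $S'(y)-1<0$. Since $S\ge0$, $\tau$ must be finite, and we may put $t=\tau$.

(3) The gradients $a_i$ with $i\in\mathcal A$ and $a_i^Ty=0$ span $\mathbb R^n$ together with $c$, so they span the hyperplane $y^\perp$. Their residuals, which include the equalities, vanish at $x+ty$. The newly vanishing residual is not constant along $y$, so its gradient lies outside $y^\perp$. ■

**(III) A base point of the derived problem**

Choose a basis $a_{j_1},\dots,a_{j_n}$ of gradients active at $x$, with $j_1,\dots,j_e\in\mathcal E$. Let $d_1,\dots,d_n$ be the dual basis, so that $a_{j_p}^Td_q=\delta_{pq}$. The multipliers $\lambda_q=c^Td_q$ satisfy $c=\sum_q\lambda_qa_{j_q}$.

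**Lemma 2.2** *If $\lambda_q=0$ for all $q>e$, then $P'$ is infeasible. If $\lambda_q\ne0$ for some $q>e$, then $y^{(q)}=-d_q/\lambda_q$ is a base point of $P'$, and $e(P')=e+1$.*

**Proof.** In the first case $c$ is a combination of equality gradients, so (2.1B) forces $c^Ty=0$. In the second case $-c^Ty^{(q)}=1$, while $y^{(q)}$ is orthogonal to the $n-1$ vectors $a_{j_p}$, $p\ne q$. Their span therefore excludes $c$, and it contains all equality gradients of $P$. Both assertions follow. ■

## 3. Resolution of degeneracy

**(I) The recursion and its finiteness**

**Algorithm 3.1** The input is a problem $P$ and a base point $x$, feasible or not.

(i) *Select the objective.* Let $V=\{i\in\mathcal I: r_i(x)>0\}$. If $V=\emptyset$, let $Q=P$. Otherwise obtain $Q$ from $P$ by replacing $(\mathcal M,\mathcal I)$ with $(V,\mathcal I\setminus V)$, keeping the old objective residuals as artificial ones. In both cases $Q$ has the same equalities and base points as $P$, and $x$ is feasible for $Q$.

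(ii) *Solve the derived problem.* Form $Q'$ at $x$, with objective $S'$. Lemma 2.2 either shows that $Q'$ is infeasible or gives a base point, from which we apply this algorithm to $Q'$. If the call returns a point $y$ with $S'(y)<1$, go to (iii). In every other case stop, returning $x$ if $V=\emptyset$ and "infeasible" if $V\neq\emptyset$.

(iii) *Move.* Choose any $t>0$ such that $x+ty$ is feasible for $Q$, lowers the objective of $Q$, and is a zero of a residual inactive at $x$ (for example $t=\tau$). Replace $x$ by $x+ty$ and go to (i).

**Theorem 3.1** *For every problem (1.1), every starting base point and all choices allowed above, Algorithm 3.1 in exact arithmetic stops after finitely many steps. It returns an optimal feasible base point if the problem is feasible, and "infeasible" otherwise.*

**Proof.** We use induction on $n-e(P)$. By Lemma 2.2, a recursive call is made only on a problem with equality rank $e(P)+1$, and none is made if $e(P)=n$. So every call made in (ii) is finite and correct. By Lemma 2.1, the algorithm stops in (ii) exactly when $x$ is optimal for $Q$. Otherwise the move (iii) is possible and leads to a base point.

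A move preserves feasibility for $Q$, so the new $V$ is contained in the old one. While $V$ is unchanged, $Q$ is unchanged and its objective strictly decreases. Hence no base point is visited twice, and the algorithm stops.

If it stops with $V=\emptyset$, then $x$ is optimal for $Q=P$. If it stops with $V\ne\emptyset$, then $P$ has no feasible point $z$. Indeed, a short step from $x$ towards $z$ would be feasible for $Q$ and would reduce every $|r_i|$, $i\in V$, contradicting the optimality of $x$ for $Q$. ■

**(II) The theorems of Shi and Lukas**

The next statement is Theorem 3.1 of [12], where $S'(y)-1$ is written $\Delta(y)$. It holds whether or not $x$ is degenerate.

**Corollary 3.1** *Let $x$ be a feasible base point of $P$, with derived problem $P'$.*

1. *If $P'$ is infeasible, then $x$ is optimal.*
2. *If $P'$ is feasible, it has an optimal base point $y^*$, and $x$ is optimal if and only if $S'(y^*)\ge1$.*
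3. *Every feasible base point $y$ of $P'$ with $S'(y)<1$ is a feasible descent direction at $x$, and it leads to a feasible base point of $P$ with a smaller value of $S$.*

**Proof.** If $P'$ is feasible, Lemma 2.2 gives it a base point, and Theorem 3.1 then gives $y^*$. The rest is Lemma 2.1 and (2.2). ■

Theorem 3.2 of [12] describes a chain $P_1,P_2,\dots$, where $P_1=P'$ and $P_{k+1}$ is derived from $P_k$ at a feasible base point $z_k$ with cost vector $c_{k+1}$. We did not need this description, but it is quickly recovered. Let $\rho_k$ be the rank of the objective gradients of $P_k$.

**Corollary 3.2** *If $c_{k+1}=0$, then $z_k$ is optimal for $P_k$ and the chain ends. Otherwise $\rho_{k+1}<\rho_k$. In particular, if $\rho_k=1$ and $c_{k+1}\neq0$, then every feasible point of $P_{k+1}$ is optimal and has zero cost vector. Each $P_k$ is solved in finitely many steps by Lemma 2.2 and Algorithm 3.1.*

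**Proof.** If $c_{k+1}=0$, the problem derived at $z_k$ is infeasible, and Corollary 3.1(1) applies. Otherwise some objective gradient of $P_k$ is not orthogonal to $z_k$, whereas all those retained in $P_{k+1}$ are. So the rank drops. At rank zero, the objective and all cost vectors vanish. The last assertion is Theorem 3.1. ■

## 4. Application to the RGA

The proof of Theorem 3.1 needs only that step (ii) ends, and that it either correctly declares $x$ optimal for $Q$ or supplies a feasible base point $y$ of $Q'$ with $S'(y)<1$. The theorem therefore remains true when the following features of the implementation in [12] are used, at any level of the recursion.

**(I) The multiplier test**

With the index sets of $Q$, suppose that

$$|\lambda_q|\le1\ \ (j_q\in\mathcal M),\qquad \lambda_q\le0\ \ (j_q\in\mathcal I),\qquad \lambda_q=0\ \ (j_q\text{ artificial}). \tag{4.1}$$

Then every $y$ satisfying (2.1B) has

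$$c^Ty+S'(y)\ \ge\ \sum_{q=1}^n\lambda_q\,a_{j_q}^Ty+\sum_{j_q\in\mathcal M}|a_{j_q}^Ty|\ \ge\ 0,$$

so $x$ is optimal by Lemma 2.1(1).

Suppose instead that (4.1) fails at $q$ and that $x$ is nondegenerate, meaning that $\mathcal A=\{j_1,\dots,j_n\}$. Then the base point $y^{(q)}$ is feasible for $Q'$. Its value $S'(y^{(q)})$ is $1/|\lambda_q|<1$ if $j_q\in\mathcal M$, and $0$ otherwise. It is a positive multiple of the RGA direction $-\operatorname{sign}(\lambda_q)d_q$. An ordinary RGA iteration thus carries out step (ii) by inspection.

At a degenerate point, $y^{(q)}$ may also be used directly, once its feasibility and the inequality $S'(y^{(q)})<1$ have been checked. The shortcut in Lemmas 3.3 and 3.4 of [12] omits the feasibility check and must not be used (see Example 5.1).

**(II) Early exit and line search**

A recursive call may be cut short at its first feasible base point with $S'(y)<1$. The line search of [12] ends at a feasible zero of a previously inactive residual, where the objective is no larger than at $t=\tau$. It is therefore one of the moves allowed in (iii).

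**(III) Artificial residuals and starting points**

An artificial residual of $P$ may be discarded once it is inactive. The current point remains a base point, and every later base point is also a base point for the original list of residuals. The counting argument is unaffected.

In [12], feasible starting points are found by an external LP method. Any finite routine that returns a feasible base point, or correctly reports infeasibility, can replace the iterations with $V\neq\emptyset$. Algorithm 3.1 itself needs no such routine.

## 5. Examples

**Example 5.1** (no active objective residual) Minimize $|x_1-2x_2-1|$ subject to

$$-x_1\le0,\qquad -x_2\le0,\qquad x_1-x_2\le0. \tag{5.1}$$

On the feasible region $S(x)=1+2x_2-x_1\ge1$, so the origin is optimal. There $c=(-1,2)^T$, and the basis formed by the first two constraints gives $\lambda=(1,-2)^T$. Since $\lambda_1>0$, Lemma 3.4 of [12] would declare $-d_1=(1,0)^T$ a feasible descent direction. This direction violates the third constraint.

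Algorithm 3.1 instead takes $(1,0)^T$ as an infeasible base point of the derived problem, whose constraints are $y_1-2y_2=1$ and $0\le y_1\le y_2$. It goes on to minimize $|y_1-y_2|$ subject to the constraints already satisfied. The next derived problem requires

$$w_2-w_1=1,\qquad w_1-2w_2=0,\qquad w_2\ge0,$$

and is infeasible. So the first derived problem is reported infeasible, and the origin is returned.

**Example 5.2** (objective gradients of rank one) Minimize $|x_1-2x_2-x_3|+|x_3-1|$ in $\mathbb R^3$ subject to (5.1). The derived problem at the origin is Example 5.1, placed in the plane $y_3=1$. It has $\rho_1=1$, and its cost vector at the degenerate base point $(0,0,1)^T$ is nonzero.

The proof of Theorem 3.2(3) in [12] asserts that the next derived problem then has a unique feasible base point, but Example 5.1 shows that it is infeasible. A feasibility problem thus remains to be solved at rank one, and Theorem 3.1 solves it by the same induction as every other case.
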